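\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\fl}{\operatorname{fl}}

\title{Deriving the residual gap of the pipelined Conjugate Gradient method from a single rounding error estimate for vector pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pipelined Conjugate Gradient method hides global communication at the price of additional vector recurrences, which can amplify rounding errors. Cools, Yetkin, Agullo, Giraud and Vanroose described this effect by four coupled recursions for the gaps between explicit and recursive vectors, with computable bounds and a closed-form solution. This paper gives a shorter proof of their result. Each vector is paired with the stored approximation to its image under the system matrix. The algorithm then consists of four updates of pairs, and the gap is a linear map on pairs that does not increase a suitable norm. One three-line lemma therefore yields every gap recursion together with its bound. The same lemma covers classical CG, Chronopoulos/Gear CG and the preconditioned residual. The bounds hold without discarding higher-order terms in the machine precision.
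\end{abstract}

\noindent\textbf{Key words.} Conjugate gradients, Pipelining, Rounding errors, Residual gap, Maximal attainable accuracy

\section{Introduction}\label{sec:intro}

The Conjugate Gradient (CG) method of Hestenes and Stiefel \cite{HS} is the standard Krylov subspace solver for large symmetric positive definite systems $Ax=b$. On parallel machines its speed is often limited by the two global reductions in each iteration. The variant of Chronopoulos and Gear \cite{CG} (CG-CG) merges them into one, and the pipelined variant of Ghysels and Vanroose \cite{GV} (p-CG) overlaps that reduction with the matrix-vector product. Both variants replace certain products with $A$ by recurrences.

In finite precision a recursively updated vector drifts away from the product it stands for. The attainable accuracy is governed by the \emph{residual gap} $(b-Ax_i)-r_i$. It was analyzed for two-term recurrences by Sleijpen et al.\ \cite{SVF} and Greenbaum \cite{Gr}, and for three-term recurrences by Gutknecht and Strako\v{s} \cite{GS}. For p-CG the main result is due to Cools et al.\ \cite[Section 2.3]{CYAGV}. It has three parts: a $4\times4$ system that couples the residual gap to three auxiliary gaps, a corresponding system of computable upper bounds, and an explicit expression for the gaps in terms of local rounding errors. The proof in \cite{CYAGV} bounds the local errors of eight recurrences, performs a substitution for each of the four gaps, and recombines the eight bounds into four.

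Carson et al.\ \cite{CRSTT} studied the same amplification mechanism in a broader setting, and Cools \cite{C1} restated the relations of \cite{CYAGV} in matrix form. Gap-by-gap substitution is also the method used for shifted p-CG \cite{CV}, for pipelined BiCGStab \cite{C2}, for the predict-and-recompute variants \cite{CC}, and in the discussion of p-CG by Greenbaum et al.\ \cite{GLC}.

The present paper shows that these calculations for p-CG can be omitted. The eight recurrences come in pairs that share a coefficient. Since the gap of a pair depends linearly on the pair, \emph{the gaps obey the same recurrences as the algorithm}, and one norm on pairs bounds all the perturbations. Both the recursions and their bounds can thus be read off from the algorithm. The cancellation that results from updating two vectors with one coefficient is already used in \cite{SVF,Gr,CYAGV}, and the preservation of a linear relation under linear operations is familiar from checksum methods \cite{HA}. Our contribution is to state this once, for pairs and with the matching norm, so that no further rounding error analysis of the recurrences is needed. The square-root estimate and the replacement criterion in \cite{CYAGV} are presented there as heuristics, and are not considered here.

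The text is organized as follows. Section~\ref{sec:analysis} opens with the lemma on pairs and applies it in turn to CG, CG-CG and p-CG. The main result is obtained in Section~\ref{sec:pcg}, which uses only the opening of Section~\ref{sec:analysis}. Section~\ref{sec:explicit} adds a consequence that is not needed for the proof. Section~\ref{sec:concl} concludes.

\section{Analysis of rounding error propagation by vector pairs}\label{sec:analysis}

We use the floating point model of \cite{Gr,CYAGV}, without overflow or underflow:
\[
\fl(a\pm a')=a(1+\epsilon_1)\pm a'(1+\epsilon_2),\qquad \fl(aa')=aa'(1+\epsilon_3),\qquad |\epsilon_k|\le\epsilon .
\]
The real $n\times n$ matrix $A$ has at most $\mu$ nonzeros per row, and $\|\cdot\|$ is the 2-norm. All vectors and coefficients of the algorithms are the computed ones. Put
\[
c=2+\epsilon,\qquad \nu=\sqrt n\,\frac{(1+\epsilon)^\mu-1}{\epsilon},\qquad \nu'=\nu+2+\epsilon\nu .
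\]
Up to terms of order $\epsilon$, these constants are $2$, $\mu\sqrt n$ and $\mu\sqrt n+2$. The model gives two standard estimates:
\begin{align}
|\fl(a+ta')-(a+ta')|&\le\epsilon\,(|a|+c\,|t|\,|a'|),\label{eq:axpy}\\
\|Ay-\fl(Ay)\|&\le\epsilon\nu\,\|A\|\,\|y\|.\label{eq:spmv}
\end{align}
In \eqref{eq:axpy} the term $a$ carries one factor $1+\epsilon_k$ and $ta'$ carries two. In \eqref{eq:spmv} each term of a row sum carries at most $\mu$ such factors, and $\|\,|A|\,\|\le\sqrt n\,\|A\|$.

For a \emph{pair} $Y=(y,y')\in\mathbb R^n\times\mathbb R^n$, define its gap and its size by
\begin{equation}\label{eq:pair}
\Gamma Y=Ay-y',\qquad \|Y\|_*=\|A\|\,\|y\|+\|y'\| .
\end{equation}
Then $\Gamma$ is linear and $\|\Gamma Y\|\le\|Y\|_*$. We write $Z=\fl(X+tY)$ when each entry of the pair $Z$ is computed from the corresponding entries of $X$ and $Y$ with an error obeying \eqref{eq:axpy}.

\begin{lemma}\label{lem}
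If $Z=\fl(X+tY)$, then
\[
\Gamma Z=\Gamma X+t\,\Gamma Y+\eta,\qquad \|\eta\|\le\epsilon\,\bigl(\|X\|_*+c\,|t|\,\|Y\|_*\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta=Z-X-tY$ and $\eta=\Gamma\Delta$. The identity holds by linearity. By \eqref{eq:axpy} we have $|\Delta|\le\epsilon(|X|+c|t||Y|)$ entrywise. Since $\|\cdot\|_*$ is monotone in the moduli of the entries, $\|\eta\|\le\|\Delta\|_*\le\epsilon(\|X\|_*+c|t|\,\|Y\|_*)$.
\end{proof}

A pair of the form $Y=(y,\fl(Ay))$ is called \emph{explicit}. By \eqref{eq:spmv} it satisfies
\begin{equation}\label{eq:explicit}
\|\Gamma Y\|\le\epsilon\nu\,\|A\|\,\|y\|,\qquad \|Y\|_*\le(2+\epsilon\nu)\,\|A\|\,\|y\| .
\end{equation}
All three algorithms contain the updates $x_{i+1}=x_i+\alpha_ip_i$ and $r_{i+1}=r_i-\alpha_is_i$, where $s_i$ stands for $Ap_i$. With
\[
R_i=(-x_i,r_i),\qquad P_i=(p_i,s_i),
\]
these two updates read $R_{i+1}=\fl(R_i-\alpha_iP_i)$. The associated gaps are
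\[
f_i=b+\Gamma R_i=(b-Ax_i)-r_i,\qquad g_i=\Gamma P_i=Ap_i-s_i .
\]
The initial residual is $r_0=\fl(b-\fl(Ax_0))$, so \eqref{eq:spmv} and one rounded subtraction give
\begin{equation}\label{eq:f0}
\|f_0\|\le\epsilon\,\bigl(\|b\|+(\nu+1+\epsilon\nu)\,\|A\|\,\|x_0\|\bigr).
\end{equation}
As usual $\beta_0=0$, vectors with index $-1$ are zero, and an update with coefficient $\beta_0$ is an exact copy. Finally, let $B_{k,l}=\beta_{k+1}\cdots\beta_l$, with $B_{l,l}=1$. For any sequences of vectors,
\begin{equation}\label{eq:solve}
y_k=\beta_ky_{k-1}+d_k\quad(1\le k\le l)\qquad\Longrightarrow\qquad y_l=B_{0,l}\,y_0+\sum_{k=1}^lB_{k,l}\,d_k ,
\end{equation}
as is seen by multiplying the $k$th equation by $B_{k,l}$ and summing.

\subsection{Accumulation of rounding errors in classical CG}\label{sec:cg}

In classical CG the pair $P_i$ is explicit. Apply Lemma~\ref{lem} to the update of $R_i$, and include $-\alpha_i\Gamma P_i$ in the local term. With \eqref{eq:explicit} this gives
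\[
f_{i+1}=f_i+\eta_i^f,\qquad \|\eta_i^f\|\le\epsilon e_i^f,\qquad e_i^f=\|R_i\|_*+(\nu+2c+c\epsilon\nu)\,|\alpha_i|\,\|A\|\,\|p_i\| .
\]
Hence $f_{i+1}=f_0+\sum_{l\le i}\eta_l^f$, and the local errors are added without amplification \cite{SVF,Gr}. The constant in $e_i^f$ is $\mu\sqrt n+4+O(\epsilon)$, as in \cite{CYAGV}. Here and below, the symbols $\eta_i$ and $e_i$ refer to the algorithm under discussion.

\subsection{Propagation of rounding errors in Chronopoulos/Gear CG}\label{sec:cgcg}

In CG-CG the explicit pair is $U_i=(u_i,\fl(Au_i))$, where $u_i$ is the preconditioned residual, and $P_i=\fl(U_i+\beta_iP_{i-1})$. Apply the lemma to the updates of $R_i$ and $P_i$, and include $\Gamma U_i$ in the second local term:
\begin{align*}
f_{i+1}&=f_i-\alpha_ig_i+\eta_i^f, & e_i^f&=\|R_i\|_*+c\,|\alpha_i|\,\|P_i\|_*,\\
g_i&=\beta_ig_{i-1}+\eta_i^g, & e_i^g&=\nu'\|A\|\,\|u_i\|+c\,|\beta_i|\,\|P_{i-1}\|_*,
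\end{align*}
where $\|\eta_i^f\|\le\epsilon e_i^f$ and $\|\eta_i^g\|\le\epsilon e_i^g$. Since $\eta_0^g=g_0$, formula \eqref{eq:solve} yields
\begin{equation}\label{eq:cgcg}
f_{i+1}=f_0+\sum_{l=0}^i\eta_l^f-\sum_{l=0}^i\alpha_l\sum_{k=0}^lB_{k,l}\,\eta_k^g .
\end{equation}
In exact arithmetic $B_{k,l}=r_l^Tu_l/r_k^Tu_k$, so a rise in the residual amplifies earlier errors.

\subsection{Propagation of rounding errors in pipelined CG}\label{sec:pcg}

\begin{algorithm}[t]
\caption{Preconditioned p-CG \cite{GV}, with the updates listed in pairs}\label{alg}
\begin{algorithmic}[1]
\State $r_0:=b-Ax_0$; \ $u_0:=M^{-1}r_0$; \ $w_0:=Au_0$
\For{$i=0,1,\dots$}
\State $\rho_i:=r_i^Tu_i$; \ $\sigma_i:=w_i^Tu_i$; \ $m_i:=M^{-1}w_i$; \ $v_i:=Am_i$
\State \textbf{if} $i=0$ \textbf{then} $\beta_0:=0$; \ $\alpha_0:=\rho_0/\sigma_0$
\State \textbf{else} $\beta_i:=\rho_i/\rho_{i-1}$; \ $\alpha_i:=(\sigma_i/\rho_i-\beta_i/\alpha_{i-1})^{-1}$
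\State $q_i:=m_i+\beta_iq_{i-1}$; \quad $z_i:=v_i+\beta_iz_{i-1}$
\State $u_{i+1}:=u_i-\alpha_iq_i$; \quad $w_{i+1}:=w_i-\alpha_iz_i$
\State $p_i:=u_i+\beta_ip_{i-1}$; \quad $s_i:=w_i+\beta_is_{i-1}$
\State $x_{i+1}:=x_i+\alpha_ip_i$; \quad $r_{i+1}:=r_i-\alpha_is_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Besides $R_i$ and $P_i$, Algorithm~\ref{alg} contains the pairs
\[
U_i=(u_i,w_i),\qquad Q_i=(q_i,z_i),\qquad V_i=(m_i,v_i).
\]
The pair $V_i$ is explicit. Set $h_i=\Gamma U_i=Au_i-w_i$ and $j_i=\Gamma Q_i=Aq_i-z_i$. Lines 9, 8, 7 and 6 of the algorithm are written on the left below, and Lemma~\ref{lem} turns each into the equation on its right:
\begin{equation}\label{eq:chain}
\begin{aligned}
R_{i+1}&=\fl(R_i-\alpha_iP_i) &&\Longrightarrow& f_{i+1}&=f_i-\alpha_ig_i+\eta_i^f,\\
P_i&=\fl(U_i+\beta_iP_{i-1}) &&\Longrightarrow& g_i&=h_i+\beta_ig_{i-1}+\eta_i^g,\\
U_{i+1}&=\fl(U_i-\alpha_iQ_i) &&\Longrightarrow& h_{i+1}&=h_i-\alpha_ij_i+\eta_i^h,\\
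Q_i&=\fl(V_i+\beta_iQ_{i-1}) &&\Longrightarrow& j_i&=\beta_ij_{i-1}+\eta_i^j.
\end{aligned}
\end{equation}
In the last row $\Gamma V_i$ has been included in $\eta_i^j$. The lemma, with \eqref{eq:explicit} for $V_i$, also states that each local term has norm at most $\epsilon$ times the corresponding factor
\begin{equation}\label{eq:e}
\begin{aligned}
e_i^f&=\|R_i\|_*+c\,|\alpha_i|\,\|P_i\|_*, &\qquad e_i^g&=\|U_i\|_*+c\,|\beta_i|\,\|P_{i-1}\|_*,\\
e_i^h&=\|U_i\|_*+c\,|\alpha_i|\,\|Q_i\|_*, & e_i^j&=\nu'\|A\|\,\|m_i\|+c\,|\beta_i|\,\|Q_{i-1}\|_* .
\end{aligned}
\end{equation}
The pairs $P_0=U_0$ and $Q_0=V_0$ are explicit, so
\begin{equation}\label{eq:init}
\|g_0\|=\|h_0\|\le\epsilon\nu\,\|A\|\,\|u_0\|,\qquad \|j_0\|\le\epsilon\nu\,\|A\|\,\|q_0\| .
\end{equation}

This completes the rounding error analysis. The three parts of the main result are rewritings of \eqref{eq:chain}. Inserting its second row into the first, and its fourth row into the third, gives
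\begin{equation}\label{eq:system}
\begin{bmatrix}f_{i+1}\\g_i\\h_{i+1}\\j_i\end{bmatrix}
=C_i\begin{bmatrix}f_i\\g_{i-1}\\h_i\\j_{i-1}\end{bmatrix}
+\begin{bmatrix}\eta_i^f-\alpha_i\eta_i^g\\\eta_i^g\\\eta_i^h-\alpha_i\eta_i^j\\\eta_i^j\end{bmatrix},
\qquad
C_i=\begin{bmatrix}1&-\alpha_i\beta_i&-\alpha_i&0\\0&\beta_i&1&0\\0&0&1&-\alpha_i\beta_i\\0&0&0&\beta_i\end{bmatrix}.
\end{equation}
With $|C_i|$ the matrix of absolute values, the triangle inequality gives, row by row,
\begin{equation}\label{eq:bound}
\begin{bmatrix}\|f_{i+1}\|\\\|g_i\|\\\|h_{i+1}\|\\\|j_i\|\end{bmatrix}
\le|C_i|\begin{bmatrix}\|f_i\|\\\|g_{i-1}\|\\\|h_i\|\\\|j_{i-1}\|\end{bmatrix}
+\epsilon\begin{bmatrix}e_i^f+|\alpha_i|e_i^g\\e_i^g\\e_i^h+|\alpha_i|e_i^j\\e_i^j\end{bmatrix}.
\end{equation}
Summing the first and third rows of \eqref{eq:chain}, and applying \eqref{eq:solve} to the other two, gives
\begin{equation}\label{eq:closed}
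\begin{aligned}
f_{i+1}&=f_0+\sum_{l=0}^i(\eta_l^f-\alpha_lg_l), &\qquad g_l&=B_{0,l}\,g_0+\sum_{k=1}^lB_{k,l}\,(h_k+\eta_k^g),\\
h_{i+1}&=h_0+\sum_{l=0}^i(\eta_l^h-\alpha_lj_l), & j_l&=B_{0,l}\,j_0+\sum_{k=1}^lB_{k,l}\,\eta_k^j .
\end{aligned}
\end{equation}
We have proved the following.

\begin{theorem}[Cools et al.\ \cite{CYAGV}]\label{thm}
In every completed iteration $i\ge0$ of Algorithm~\ref{alg}, the gaps satisfy the coupled system \eqref{eq:system}, the bounds \eqref{eq:bound} and the explicit formulas \eqref{eq:closed}. The local terms $\eta_i^f,\eta_i^g,\eta_i^h,\eta_i^j$ are bounded in norm by $\epsilon$ times the factors \eqref{eq:e}, and the initial gaps obey \eqref{eq:f0} and \eqref{eq:init}.
\end{theorem}

No property of the coefficients or of the preconditioner was used, and no term of order $\epsilon^2$ was dropped.

To match the notation of \cite{CYAGV}, let $\delta_i^x,\delta_i^r,\dots$ be the local errors of the individual updates, where $\delta_i^z=z_i-Am_i-\beta_iz_{i-1}$ includes the error in $v_i$. The four pairs $\Delta$ in the proof of the lemma are $(-\delta_i^x,\delta_i^r)$, $(\delta_i^p,\delta_i^s)$, $(\delta_i^u,\delta_i^w)$ and $(\delta_i^q,\delta_i^z+\Gamma V_i)$. Therefore
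\[
\eta_i^f=-A\delta_i^x-\delta_i^r,\qquad \eta_i^g=A\delta_i^p-\delta_i^s,\qquad \eta_i^h=A\delta_i^u-\delta_i^w,\qquad \eta_i^j=A\delta_i^q-\delta_i^z,
\]
and \eqref{eq:system} and \eqref{eq:closed} are exactly the identities of \cite{CYAGV}. Expanding $\|\cdot\|_*$ in \eqref{eq:e} and dropping terms of order $\epsilon$ gives the factors of that paper, with $e_i^j$ in the form of its Section 2.4. Its Section 2.3 treats $M^{-1}$ as a matrix with at most $\tilde\mu$ nonzeros per row, and has $((\mu+2\tilde\mu)\sqrt n+2)\|A\|\,\|M^{-1}\|\,\|w_i\|$ as the first term of $e_i^j$. That version follows from ours, because then $\|m_i\|\le(1+O(\epsilon))\|M^{-1}\|\,\|w_i\|$. The same remark applies to $u_i$ in Section~\ref{sec:cgcg}.

The gap of the preconditioned residual needs no new argument. Replace $A$ by $M^{-1}$ in \eqref{eq:pair} and use the pairs $(r_i,u_i)$, $(s_i,q_i)$ and $(w_i,m_i)$, whose updates again share their coefficients. For $\tilde f_i=M^{-1}r_i-u_i$ and $\tilde g_i=M^{-1}s_i-q_i$ the lemma gives
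\begin{align*}
\tilde f_{i+1}&=\tilde f_i-\alpha_i\tilde g_i+M^{-1}\delta_i^r-\delta_i^u,\\
\tilde g_i&=\beta_i\tilde g_{i-1}+(M^{-1}w_i-m_i)+M^{-1}\delta_i^s-\delta_i^q .
\end{align*}
These are the remaining recursions of \cite[Section 2.3]{CYAGV}, once the error $m_i-M^{-1}w_i$ of the preconditioner is counted as part of $\delta_i^q$. The initial values are bounded by \eqref{eq:spmv} applied to $M^{-1}$.

\subsection{An explicit bound for the residual gap}\label{sec:explicit}

The two rows of \eqref{eq:closed} have the same shape, so one family of coefficients describes all the amplification. Let $K_{k,i}=\sum_{l=k}^{i-1}\alpha_lB_{k,l}$ for $0\le k<i$. Using $g_0=h_0$, $\eta_0^g=0$ and $\eta_0^j=j_0$, and exchanging the order of summation, we obtain
\begin{equation}\label{eq:kernel}
f_i=f_0+\sum_{k<i}\bigl(\eta_k^f-K_{k,i}(h_k+\eta_k^g)\bigr),\qquad
h_i=h_0+\sum_{k<i}\bigl(\eta_k^h-K_{k,i}\,\eta_k^j\bigr).
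\end{equation}
Put $\tau_i=\sum_{0\le k\le l<i}|\alpha_lB_{k,l}|$. This quantity is nondecreasing in $i$ and bounds $\sum_{k<i}|K_{k,i}|$. For fixed $i\ge1$ define
\[
F=\|f_0\|+\epsilon\sum_{k<i}e_k^f,\qquad G=\epsilon\max_{k<i}e_k^g,\qquad H=\|h_0\|+\epsilon\sum_{k<i}e_k^h,\qquad J=\epsilon\max_{k<i}e_k^j .
\]
The second identity in \eqref{eq:kernel} gives $\|h_k\|\le H+\tau_iJ$ for $k<i$. The first then gives
\begin{equation}\label{eq:tau}
\|f_i\|\le F+\tau_i\,(G+H)+\tau_i^2\,J .
\end{equation}
With their own local factors, classical CG satisfies $\|f_i\|\le F$ and, by \eqref{eq:cgcg}, CG-CG satisfies $\|f_i\|\le F+\tau_iG$. The bounds for the three methods thus have degree zero, one and two in $\tau_i$.

Suppose that $\alpha_0,\dots,\alpha_{i-1}$ and $\beta_1,\dots,\beta_{i-1}$ are positive. The Jacobi matrix of the run is $T_i=LDL^T$, where $D=\operatorname{diag}(1/\alpha_0,\dots,1/\alpha_{i-1})$ and $L$ is unit lower bidiagonal with subdiagonal $\sqrt{\beta_1},\dots,\sqrt{\beta_{i-1}}$. This factorization is classical and underlies error estimation in CG, see \cite{ST,MT}. Indexing from $0$, we have $\bigl((L^{-1})_{lk}\bigr)^2=B_{k,l}$ for $l\ge k$. Hence
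\[
(T_i^{-1})_{kk}=\sum_{l=k}^{i-1}\alpha_lB_{k,l}=K_{k,i},\qquad \tau_i=\operatorname{trace}T_i^{-1}.
\]
So $\tau_i$ is the sum of the reciprocals of the computed Ritz values. Positivity can fail in late iterations of p-CG \cite{GLC}. This interpretation is then lost, but \eqref{eq:tau} remains valid.

\section{Conclusions}\label{sec:concl}

Written in pairs, pipelined CG is a chain of four updates, and its gaps satisfy the same chain with the matrix-vector product replaced by its rounding error. For the three algorithms and the preconditioned residual, the analysis in \cite{CYAGV} uses nine substitutions, fifteen bounds for individual local errors, and seven recombinations of these bounds. Lemma~\ref{lem} and the estimate \eqref{eq:explicit} replace all of them, with no loss in the constants. What remains is the summation of first-order recurrences.

Like the original result, Theorem~\ref{thm} is an a posteriori statement in terms of computed vectors and coefficients. It does not address the delay of convergence caused by loss of orthogonality.

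\begin{thebibliography}{99}\small

\bibitem{CRSTT} E.~C. Carson, M. Rozlo\v{z}n\'{\i}k, Z. Strako\v{s}, P. Tich\'y, and M. T\r{u}ma, \emph{The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology}, SIAM J. Sci. Comput., 40 (2018), pp.~A3549--A3580.

\bibitem{CC} T. Chen and E.~C. Carson, \emph{Predict-and-recompute conjugate gradient variants}, arXiv:1905.01549.

\bibitem{CG} A.~T. Chronopoulos and C.~W. Gear, \emph{$s$-step iterative methods for symmetric linear systems}, J. Comput. Appl. Math., 25 (1989), pp.~153--168.

\bibitem{C1} S. Cools, \emph{Numerical analysis of the maximal attainable accuracy in communication hiding pipelined Conjugate Gradient methods}, arXiv:1804.02962.

\bibitem{C2} S. Cools, \emph{Analyzing and improving maximal attainable accuracy in the communication hiding pipelined BiCGStab method}, arXiv:1809.01948.

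\bibitem{CV} S. Cools and W. Vanroose, \emph{Numerically stable variants of the communication-hiding pipelined Conjugate Gradients algorithm for the parallel solution of large scale symmetric linear systems}, arXiv:1706.05988.

\bibitem{CYAGV} S. Cools, E.~F. Yetkin, E. Agullo, L. Giraud, and W. Vanroose, \emph{Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined Conjugate Gradient method}, arXiv:1601.07068.

\bibitem{GV} P. Ghysels and W. Vanroose, \emph{Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm}, Parallel Comput., 40 (2014), pp.~224--238.

\bibitem{Gr} A. Greenbaum, \emph{Estimating the attainable accuracy of recursively computed residual methods}, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~535--551.

\bibitem{GLC} A. Greenbaum, H. Liu, and T. Chen, \emph{On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic}, arXiv:1905.05874.

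\bibitem{GS} M.~H. Gutknecht and Z. Strako\v{s}, \emph{Accuracy of two three-term and three two-term recurrences for Krylov space solvers}, SIAM J. Matrix Anal. Appl., 22 (2000), pp.~213--229.

\bibitem{HS} M.~R. Hestenes and E. Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952), pp.~409--436.

\bibitem{HA} K.-H. Huang and J.~A. Abraham, \emph{Algorithm-based fault tolerance for matrix operations}, IEEE Trans. Comput., C-33 (1984), pp.~518--528.

\bibitem{MT} G. Meurant and P. Tich\'y, \emph{On computing quadrature-based bounds for the $A$-norm of the error in conjugate gradients}, Numer. Algorithms, 62 (2013), pp.~163--191.

\bibitem{SVF} G.~L.~G. Sleijpen, H.~A. van der Vorst, and D.~R. Fokkema, \emph{BiCGstab($\ell$) and other hybrid Bi-CG methods}, Numer. Algorithms, 7 (1994), pp.~75--109.

\bibitem{ST} Z. Strako\v{s} and P. Tich\'y, \emph{On error estimation in the conjugate gradient method and why it works in finite precision computations}, Electron. Trans. Numer. Anal., 13 (2002), pp.~56--80.

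\end{thebibliography}

\end{document}
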